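# Reassigning Target Rows Can Make On-Policy Ridge Evaluation Diverge: The Exact Critical Discount for the Ensemble Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Permuting regression targets among the members of a bootstrap ensemble was recently shown to shrink the uncertainty reported by fitted Q evaluation. We show that it can also destroy convergence. Consider ridge fits with normalized features, on episodes that follow a deterministic evaluation policy and either terminate or return to their first state. A member that fits its own targets converges at every discount below one. Under reassignment, the mean of the infinite ensemble converges on all such problems when the discount is below

$$\gamma_c=\frac{2\sqrt{h+\lambda(1+h)}}{1+h}.$$

Here $\lambda>0$ is the penalty and $h+\lambda$ is the harmonic mean of $w+\lambda$ for a bootstrap weight $w$. At every larger discount, there is a realizable problem on which the mean and the spread grow exponentially. For the ordinary bootstrap, whose limiting weights are Poisson, $\lambda=10^{-3}$ gives $\gamma_c\approx0.104$. For bounded weights, the mean has the same threshold when members keep their parameters and take one small gradient step per backup. Finally, with a small enough penalty, every member of a fixed ensemble of two or more can diverge at any positive discount, with high probability over $N$ independent episodes from a chain with $N+1$ states.

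## 1 Introduction

Bootstrapped fitted Q evaluation (Bootstrap-FQE) runs one sequence of Bellman regressions for each resample of a dataset (Hao et al., 2021). Anonymous (2026) showed that its output depends on which member fits each target vector. Randomly permuting these vectors at every update, an operation they call *whole-row reassignment*, sharply reduces spread and coverage relative to the usual *own-row* assignment.

Their large-ensemble limits hold at fixed depth. Their scalar example also has an infinite-depth limit, in which reassignment preserves the mean and divides the standard deviation by $\sqrt{(1+\gamma)/(1-\gamma)}$. For general affine fits they obtain exact moment recursions, without determining when those recursions are stable. One might hope to extend the scalar picture to any problem on which every member's own recursion converges.

We determine how far such an extension can go for ridge fits on on-policy data. In this setting each member's update is a contraction, but in a norm that depends on its resample. Reassignment changes the norm from one update to the next. We find the exact discount above which this can make the ensemble mean diverge. Above it, neither convergence at infinite depth nor a reduction in spread holds in general.

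Our contributions are the following.

1. We give the critical discount for the population mean in closed form, for every positive ridge penalty and for both multinomial and independent mean-one weights. The stability bound holds for every sample size and feature dimension. The matching examples use episodes of length two (Theorem 3.1).
2. We locate the corresponding threshold for the spread within a factor of $2\sqrt{\mathbb E w^2}$, for independent weights of finite variance (Proposition 3.3).
3. We show that, for bounded weights, warm-started fitting with one small gradient step per backup has the same critical discount for the mean (Theorem 3.4).
4. For any positive discount and a sufficiently small penalty, we give an example with independently sampled episodes on which, with high probability, all own-row estimates converge to accurate values and all reassigned estimates diverge (Theorem 4.1).

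## 2 Related Work

**Target assignment.** The assignment rules, their population limits, and the recursion for the ensemble mean are due to Anonymous (2026, Theorem 3.1, Proposition A.6, Corollaries A.8–A.9). We study the stability of that recursion. Our result also covers ridge versions of two other target constructions, namely averaging the members' targets, as in MeanQ (Liang et al., 2022), and broadcasting one random member's targets, as in an ablation of REDQ (Chen et al., 2021).

**Stability of linear value fitting.** Linear temporal-difference methods converge on-policy (Tsitsiklis & Van Roy, 1997), and the contraction argument also applies along a sampled path (Lazaric et al., 2012). We use that argument for own-row fitting. The classical divergence examples weight states off-policy (Baird, 1995; Tsitsiklis & Van Roy, 1996). Perdomo et al. (2023) characterize the success of a single linear fitted iteration by a spectral radius. Wu et al. (2025) show that, in general, gradient and exact fitting need not converge on the same problems. In our examples, every resample is on-policy and every member's own operator is stable.

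**Averages of weighted regressions.** The mean recursion applies a bagged ridge fit (Breiman, 1996). Grandvalet (2004) observed that bagging reduces the influence of high-leverage points, and our examples exploit this effect. Patil & Du (2023) relate subsampled ensembles to ridge regression in proportional asymptotics. Stewart (1989) bounds weighted projections by a constant that depends on the design. We need a sharp bound on their average that holds for every design. Its proof borrows the idea that an effective conductivity lies between the harmonic and arithmetic means, with series and parallel arrangements as the extremes (Milton, 2002). It finishes with the usual argument for the Kantorovich inequality.

## 3 Stability under Reassignment

### 3.1 On-policy ridge ensembles

Fix a deterministic evaluation policy, so that its state–action pairs can be identified with states. A dataset consists of $N$ episodes generated by this policy, with $n$ transitions in total. Each episode either terminates or is cut off on returning to its first state. As in Anonymous (2026), a cutoff keeps the continuation value.

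Let $r\in\mathbb R^n$ contain the rewards, and let $\Phi\in\mathbb R^{n\times q}$ contain the features of the logged states. Put $\Psi=\Phi/\sqrt n$ and assume $\Psi^\top\Psi\preceq I$. This normalization fixes the scale of the penalty. It holds, for example, when feature vectors have norm at most one. We call such a dataset and feature map an *on-policy problem*. It is *realizable* if the true value function is linear in the features.

A fitted vector $f\in\operatorname{range}\Phi$ supplies the target row $r+\gamma Pf$. Here $P$ replaces each entry by the next one in its episode. The last entry is replaced by zero after termination and by the episode's first entry after a return. Thus $P$ is block diagonal over episodes and $\|P\|\le1$. The *policy-value estimate* is the average of $f$ over the logged initial states.

Each member independently draws episode weights $w=(w_1,\dots,w_N)$ once. We allow two kinds of resampling:

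- The weights are i.i.d. from a nondegenerate law $\nu$ on $[0,\infty)$ with mean one.
- The weights are the multinomial counts of the ordinary bootstrap. In this case we set $\nu=\mathrm{Poisson}(1)$.

Let $W$ be the diagonal matrix that gives each transition its episode's weight. Minimizing $n^{-1}\sum_jW_{jj}((\Phi\theta)_j-y_j)^2+\lambda|\theta|^2$, with $\lambda>0$, produces the fitted vector $\Pi_wy$, where

$$\Pi_w=\Psi(\Psi^\top W\Psi+\lambda I)^{-1}\Psi^\top W.\tag{1}$$

All members start from zero. Under own-row assignment, $f_{t+1}=\Pi_w(r+\gamma Pf_t)$. Under whole-row reassignment, member $b$ fits the row of member $\sigma_t(b)$, where the $\sigma_t$ are independent uniform permutations of the $M$ members. Coordinatewise reassignment uses a separate permutation for each transition.

In the population limit $M\to\infty$, both reassignment rules give a member a row that is independent of its weights and has the same mean as the supplied rows. The population mean $m_t=\mathbb Ef_t$ therefore obeys

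$$m_{t+1}=\bar\Pi(r+\gamma Pm_t),\qquad\bar\Pi=\mathbb E\,\Pi_w.\tag{2}$$

### 3.2 Exchanged rows expose unfitted predictions

Take a hub state joined to two leaves, with zero rewards and no penalty. The leaf predictions are $v_1,v_2$ and the hub prediction is $x=(v_1+v_2)/(2c)$, where $c>1$. Member 1 has only the excursion from the hub through leaf 1 and back. Member 2 has only the excursion through leaf 2.

Given a donor with predictions $x',v_1',v_2'$, member 1 fits exactly:

$$x=\gamma v_1',\qquad v_1=\gamma x',\qquad v_2=2cx-\gamma x'.$$

Its prediction at the unseen leaf can be large, but its own targets with positive weight never use that prediction. Own-row fitting gives $x_{t+1}=\gamma^2x_{t-1}$. The other member's targets do use it, so exchanging rows at every update gives

$$x_{t+1}=2\gamma c\,x_t-\gamma^2x_{t-1}.$$

This recursion has the characteristic root $\gamma(c+\sqrt{c^2-1})$, which exceeds one for large $c$.

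### 3.3 The critical discount

A ridge penalty limits this amplification, as do weights that are rarely small. Both effects enter through

$$h=\Big(\int\frac{\nu(dw)}{w+\lambda}\Big)^{-1}-\lambda,\qquad\gamma_c=\frac{2\sqrt{h+\lambda(1+h)}}{1+h}.\tag{3}$$

Jensen's inequality gives $h<1$, and $h>0$ because $\nu$ is not concentrated at zero.

**Theorem 3.1 (Critical discount).** *Fix $\lambda>0$, a resampling scheme from Section 3.1, and $0<\gamma<1$. Consider whole-row or coordinatewise reassignment.*

*(a) On every on-policy problem, the own-row iterates converge for every weight vector.*

*(b) If $\gamma<\gamma_c$, the population mean under reassignment converges on every on-policy problem.*

*(c) If $\gamma>\gamma_c$, then for every sufficiently large $N$ there is a realizable on-policy problem with $N$ two-step episodes, $N$ features, and deterministic transitions and rewards that has the following property. For some $C>0$ and $\rho>1$, the absolute population mean and the population standard deviation of the reassigned policy-value estimate both exceed $C\rho^t$ for all large $t$.*

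The proof is in Appendices A.1 and A.2. Part (b) follows from the dimension-free bound $\|\bar\Pi\|\le1/\gamma_c$.

For part (c), we place two kinds of prediction in each episode. The first is shared by all episodes, so its effective regression weight is the arithmetic mean of the weights, which is about one. The second is specific to its episode and is constrained only through an average over episodes. Its effective weight is about $h$. The bagged fit therefore behaves like an off-policy fit, although every resample weights both predictions equally.

| Weight law $\nu$ | $\gamma_c$ at $\lambda=10^{-3}$ | $\gamma_c$ as $\lambda\downarrow0$ |
|---|---|---|
| Poisson, or ordinary bootstrap | 0.104 | $\sim2\sqrt{e\lambda}$ |
| Exponential | 0.687 | $\sim2/\sqrt{\log(1/\lambda)}$ |
| Gamma with shape 4 | 0.991 | $\to4\sqrt3/7$ |

Table 1: Values of Equation 3 for three mean-one laws.

In general, $\gamma_c\to2\sqrt H/(1+H)$ as $\lambda\downarrow0$, where $H$ is the harmonic mean of $\nu$. Some positive discount is therefore safe for all penalties exactly when $\int w^{-1}\nu(dw)<\infty$. The exponential weights underlying the Bayesian bootstrap fail this condition, although they never omit an episode.

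**Corollary 3.2 (Finite ensembles and shared targets).** *Consider whole-row reassignment, coordinatewise reassignment, broadcasting the average row, or broadcasting a freshly and uniformly chosen row. Fix the problem, condition on the $M$ weight vectors, and average the ensemble-mean fitted vector over the assignment randomness. With probability tending to one as $M\to\infty$, this sequence converges in case (b) of Theorem 3.1 and is unbounded in case (c).*

Theorem 3.1(c) shows that the spread can diverge above $\gamma_c$. The next result bounds it below a comparable threshold.

**Proposition 3.3 (Bounded spread).** *Suppose that the weights are i.i.d. with finite variance, and put*

$$\gamma_s=\sqrt{\frac{(1+\lambda)(h+\lambda)}{\mathbb Ew_1^2}}\ \ge\ \frac{\gamma_c}{2\sqrt{\mathbb Ew_1^2}}.$$

*If $\gamma<\gamma_s$, the whole-row population law and its first two moments converge on every on-policy problem.*

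Appendix A.3 proves both statements.

### 3.4 Retained fitting history leaves the threshold unchanged

Suppose now that each member keeps its parameters and, at each backup, takes one full-batch gradient step of size $\eta$ on half its ridge loss. The population mean then depends on all earlier target rows, so Equation 2 no longer applies.

**Theorem 3.4 (Warm-started fitting).** *Suppose that the weights are multinomial or that $\nu$ has bounded support. Fix an on-policy problem, $\lambda>0$, and $0<\gamma<1$. The following hold for all sufficiently small $\eta>0$.*

*(a) Every own-row member converges.*

*(b) If $\gamma<\gamma_c$, the whole-row population mean converges.*

*(c) If $\gamma>\gamma_c$ and the problem is the one constructed for Theorem 3.1(c), the whole-row population mean $V_t$ of the policy-value estimate satisfies $\limsup_t|V_t|^{1/t}>1$.*

Taking generating functions turns the gradient steps into a ridge fit with a complex penalty, and the bound on $\bar\Pi$ extends to such penalties. Appendix A.4 gives the proof.

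## 4 Divergence of Every Member on Sampled Data

Theorem 3.1(c) concerns moments on a chosen dataset. We next show that divergence can occur along almost every run of a small ensemble, on a typical dataset.

Extend the example of Section 3.2 to a hub $0$ and leaves $1,\dots,N$. The hub moves to a uniform leaf with reward $1-\gamma c$. Each leaf returns to the hub with reward $c-\gamma$. The features are

$$\phi(k)=e_k\quad(1\le k\le N),\qquad\phi(0)=\frac{\mathbf 1}{cN}.$$

The true value is $1$ at the hub and $c$ at each leaf, and it is realized by $\theta=c\mathbf 1$. The data are $N$ independent excursions from the hub, and members use the ordinary bootstrap.

**Theorem 4.1 (Almost sure divergence).** *Fix $0<\gamma<1$, $M\ge2$, and $\tau>0$, and let $c=100/\gamma^4$. Fix $\varepsilon>0$ sufficiently small in terms of $\gamma$ and $\tau$, and use exact ridge fits with $\lambda=\varepsilon/(2N)$. With probability tending to one as $N\to\infty$, the data and resamples have the following properties.*

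*(a) Every own-row policy-value estimate converges to a limit within $\tau$ of the true value.*

*(b) For almost every sequence of whole-row permutations, every member's error exceeds $2^{t/4}$ for all large $t$.*

*(c) If $M\ge3$, then for almost every such sequence, the range of the members' estimates exceeds $2^{t/4}$ infinitely often.*

Appendix A.5 reduces each update to a scalar recursion of order two with nonnegative coefficients.

## 5 Discussion and Limitations

**Implications for practice.** Checking that FQE is stable on each resample does not certify an ensemble whose members exchange or average targets. With exact fits, a penalty guarantees a convergent population mean on all on-policy problems and at all discounts exactly when $4\lambda(1+h)\ge(1-h)^2$. For the ordinary bootstrap this requires $\lambda$ of about $0.14$, on a scale where the feature Gram matrix has top eigenvalue one. Own-row assignment converges with any positive penalty.

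**Limitations.** The threshold is a worst case over problems, and our examples have as many features as episodes. We make no claim about how often the instability arises in applications. The target clipping used in the neural experiments of Anonymous (2026) would rule out unbounded growth of ridge fits. The threshold is exact for the mean, apart from the boundary case $\gamma=\gamma_c$. For the spread we have only the two-sided estimate of Section 3.3, whose stability half requires independent weights. Convergence below the threshold does not imply calibrated intervals.

## 6 Conclusion

Reassigning intact target rows can turn an ensemble of convergent on-policy ridge recursions into a divergent one. For the population mean, the worst case is determined by the ridge penalty and one harmonic mean of the bootstrap weights. Fixed-depth descriptions of reassignment thus extend to a general convergence guarantee for the mean below $\gamma_c$, and to no such guarantee above it.

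## A Proofs

We use the real inner product $\langle u,v\rangle=\operatorname{Re}(u^*v)$, also for complex vectors, and write $|f|_W^2=\langle f,Wf\rangle$. Let $\Pi_w(\ell)$ denote Equation 1 with penalty $\ell$, and put $\bar\Pi(\ell)=\mathbb E\,\Pi_w(\ell)$.

We also use the following *Poisson limit*. If $n_1,\dots,n_N$ are the counts of $N$ uniform draws from $N$ cells and $g$ is bounded, then $N^{-1}\sum_ig(n_i)$ converges in probability to the $\mathrm{Poisson}(1)$ expectation of $g$. Indeed, the marginal law converges in total variation. Changing one draw moves the average by $O(1/N)$, so its variance is $O(1/N)$ by the Efron–Stein inequality.

### A.1 The norm of a bagged ridge fit

**Lemma A.1.** *For every complex $\ell$ with $\operatorname{Re}\ell\ge\lambda$, we have $\|\bar\Pi(\ell)\|\le1/\gamma_c$, where $\gamma_c$ is evaluated at $\lambda$.*

*Proof. The weights.* We use only the two properties

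$$\mathbb Ew_i=1,\qquad\mathbb E(w_i+\lambda)^{-1}\le(h+\lambda)^{-1}.$$

For independent weights these hold by definition. For multinomial weights, the second follows from

$$\mathbb E\frac1{w_i+\lambda}=\int_0^1x^{\lambda-1}\Big(1-\frac{1-x}N\Big)^Ndx\le\int_0^1x^{\lambda-1}e^{x-1}dx=\frac1{h+\lambda}.$$

Consequently,

$$\mathbb E\frac{(w_i-h)^2}{w_i+\lambda}=1+\lambda-2(h+\lambda)+(h+\lambda)^2\,\mathbb E\frac1{w_i+\lambda}\le1-h.\tag{4}$$

*The normal equation.* Fix $y$ and write $f=\Pi_w(\ell)y=\Psi\theta$, where

$$\Psi^\top W(y-f)=\ell\theta.\tag{5}$$

Pairing Equation 5 with $\theta$ gives $|f|_W^2+\lambda|\theta|^2\le\langle f,Wy\rangle$. Hence

$$|f|_W\le|y|_W,\qquad\lambda|f|^2\le\lambda|\theta|^2\le|y|_W^2,\tag{6}$$

and all expectations below are finite. Put

$$\bar\theta=\mathbb E\theta,\quad\bar f=\mathbb Ef,\quad\zeta=f-\bar f,\quad e=y-\bar f,\quad z=\mathbb E[W\zeta].$$

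Pair Equation 5 first with $\theta-\bar\theta$ and then with $\bar\theta$, and take expectations. Since $y-f=e-\zeta$, $\mathbb EW=I$, and $\|\Psi\|\le1$, we obtain

$$\mathbb E\langle\zeta,(W+\lambda I)\zeta\rangle\le\langle z,e\rangle,\qquad\langle\bar f,e-z\rangle\ge\lambda|\bar f|^2.\tag{7}$$

*An effective weight operator.* Because $\mathbb E\zeta=0$, we have $z_j=\mathbb E[(W_{jj}-h)\zeta_j]$. Cauchy–Schwarz and Equation 4 give

$$|z_j|^2\le(1-h)\,\mathbb E\big[(W_{jj}+\lambda)|\zeta_j|^2\big].$$

Summing over $j$ and using Equation 7 yields $|z|^2\le(1-h)\langle z,e\rangle$. Define the real-linear self-adjoint operator

$$Dv=v-\frac{\langle z,v\rangle}{\langle z,e\rangle}z,$$

with $D=I$ if $z=0$. Then $hI\preceq D\preceq I$ and $De=e-z$. The second inequality in Equation 7 becomes

$$\langle\bar f,(D+\lambda I)\bar f\rangle\le\langle D\bar f,y\rangle\le|D\bar f|\,|y|.$$

*The scalar bound.* Suppose $\bar f\ne0$, and set $d=\langle\bar f,D\bar f\rangle/|\bar f|^2\in[h,1]$. From $(D-hI)(I-D)\succeq0$ we get $|D\bar f|^2\le((1+h)d-h)|\bar f|^2$. With $B=h+\lambda(1+h)$, it follows that

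$$\frac{|\bar f|^2}{|y|^2}\le\frac{(1+h)d-h}{(d+\lambda)^2}=\frac{1+h}{d+\lambda}-\frac B{(d+\lambda)^2}\le\frac{(1+h)^2}{4B}=\frac1{\gamma_c^2}.\tag{8}$$

The last step maximizes a quadratic in $1/(d+\lambda)$. It is an equality at $d=d_*:=\lambda+2h/(1+h)$. ∎

### A.2 Proof of Theorem 3.1

*Parts (a) and (b).* Since $W$ is constant on each block of $P$, we have $|Pf|_W\le|f|_W$. The own-row increments satisfy $\Delta_{t+1}=\gamma\Pi_wP\Delta_t$. Equation 6 gives $|\Delta_t|_W\le\gamma^t|\Delta_0|_W$ and $|\Delta_{t+1}|\le\lambda^{-1/2}|\Delta_t|_W$, so the increments are summable. This proves (a). By Lemma A.1, Equation 2 is a contraction when $\gamma<\gamma_c$, which proves (b).

*Construction for part (c).* Here $\gamma_c<1$, or equivalently $4\lambda(1+h)<(1-h)^2$. This implies $\lambda<(1-h)/(1+h)$, and hence $h<d_*<1$. Choose $c>0$ and $k$ by

$$\frac{1+c^2h}{1+c^2}=d_*,\qquad k=\sqrt{\frac{1+c^2}{1+c^2h^2}}.$$

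Let $J$ swap the two coordinates of $\mathbb R^2$. Some reflection of the plane sends $(1,c)$ to $k(1,hc)$, since these vectors have equal length. Every reflection is orthogonally conjugate to $J$. There is therefore an orthonormal basis $p,s$ with

$$J(p+cs)=k(p+hcs).$$

Replacing $p,s$ by $Jp,Js$ if necessary, assume that the first coordinate $\chi$ of $p+cs$ is nonzero.

The process consists of $N$ disjoint deterministic two-cycles, and it starts at the first state of a uniformly chosen cycle. The dataset traverses each cycle once. A function on the states is a list of blocks $f_1,\dots,f_N\in\mathbb R^2$, and $P$ acts by $J$ on each block. Let the columns of $\Psi$ be an orthonormal basis of the $N$-dimensional space

$$\mathcal F=\Big\{f:\ f_i=up+v_is\ \text{ for some }u,v_1,\dots,v_N\text{ with }\frac1N\sum_iv_i=cu\Big\}.$$

The policy-value estimate of such an $f$ is $\chi u$. Let $f^*\in\mathcal F$ have every block equal to $p+cs$, and set $r=(I-\gamma P)f^*$. Then $f^*$ is the true value function, so the problem is realizable.

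*Solving one fit.* Suppose that every block of the target equals $y^pp+y^ss$. With a real penalty $\ell>0$, the fit minimizes

$$\sum_i\Big[w_i\big((u-y^p)^2+(v_i-y^s)^2\big)+\ell(u^2+v_i^2)\Big]$$

subject to $N^{-1}\sum_iv_i=cu$. Put

$$\bar w=\frac1N\sum_iw_i,\qquad\hat h=\Big(\frac1N\sum_i\frac1{w_i+\ell}\Big)^{-1}-\ell\ \ge0.$$

With a Lagrange multiplier $\mu$, the stationarity conditions are

$$(w_i+\ell)v_i-w_iy^s=\mu,\qquad\bar w(u-y^p)+\ell u+c\mu=0.$$

Solving the first for $v_i$ and averaging gives $\mu=(\hat h+\ell)cu-\hat hy^s$. Thus

$$u=\frac{\bar wy^p+c\hat hy^s}{\bar w+\ell+c^2(\hat h+\ell)}.\tag{9}$$

The weights are exchangeable, so the expected fit has equal blocks and equals $(\mathbb Eu)f^*$. Applying this to the targets $f^*$ and $Pf^*$ gives

$$\bar\Pi(\ell)f^*=L_N(\ell)f^*,\qquad\bar\Pi(\ell)Pf^*=K_N(\ell)f^*,\tag{10}$$

where $0\le L_N(\ell)<1$ and

$$K_N(\ell)=\mathbb E\,U_w(\ell),\qquad U_w(\ell)=\frac{k(\bar w+c^2h\hat h)}{\bar w+\ell+c^2(\hat h+\ell)}\in[0,k].$$

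*Growth of the mean.* Take $\ell=\lambda$. As $N\to\infty$, we have $\bar w\to1$ and $\hat h\to h$ in probability, by the law of large numbers or the Poisson limit. Also, $(1+c^2h^2)/(1+c^2)=(1+h)d_*-h$. Bounded convergence and the equality case of Equation 8 give

$$K_N(\lambda)\to\frac{k(1+c^2h^2)}{(1+c^2)(d_*+\lambda)}=\frac{\sqrt{(1+h)d_*-h}}{d_*+\lambda}=\frac1{\gamma_c}.$$

Hence $\rho:=\gamma K_N(\lambda)>1$ for all large $N$. By Equations 2 and 10, $m_t=x_tf^*$, where $x_0=0$ and $x_{t+1}=\rho x_t+L_N(\lambda)-\rho$. Therefore

$$x_t=-\frac{\rho-L_N(\lambda)}{\rho-1}(\rho^t-1)\le1-\rho^t.$$

*Growth of the spread.* Conditional on the recipient's weights, its assigned row has mean $r+\gamma x_tPf^*$. By Equation 9, its next coefficient $u$ has conditional mean $\gamma x_tU_w(\lambda)$ plus a bounded term that does not depend on $t$. By the law of total variance, it suffices to show that $U_w(\lambda)$ is not almost surely constant.

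The support of the weight vector contains a point with all coordinates equal. At that point, Cauchy–Schwarz gives

$$U_w(\lambda)\le\frac{k(1+c^2h)}{1+c^2}\le1.$$

The function $U_w(\lambda)$ is continuous in $w$ and has mean $K_N(\lambda)>1$, so its variance is positive. ∎

### A.3 Finite ensembles and bounded spread

*Proof of Corollary 3.2.* Under each of the four rules, the conditional expectation of an assigned row, given the weights and the past, is the average supplied row. The expected ensemble mean thus obeys Equation 2 with $\bar\Pi$ replaced by $\bar\Pi_M=M^{-1}\sum_b\Pi_{w^{(b)}}$. The law of large numbers gives $\bar\Pi_M\to\bar\Pi$. In case (b), the recursion is therefore a contraction with probability tending to one.

In case (c), its increments are $(\gamma\bar\Pi_MP)^t\bar\Pi_Mr$. The limit $\bar\Pi r=(L_N(\lambda)-\rho)f^*$ is a nonzero eigenvector of $\gamma\bar\Pi P$ with eigenvalue $\rho$. Choose a circle about zero, of radius in $(1,\rho)$, that avoids the spectrum of $\gamma\bar\Pi P$. The spectral projection for the eigenvalues outside this circle is continuous under small perturbations of the matrix. With probability tending to one, $\bar\Pi_Mr$ therefore has a nonzero component in the expanding subspace of $\gamma\bar\Pi_MP$, and the increments are unbounded. ∎

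*Proof of Proposition 3.3.* Fix $x\in\mathbb R^n$ and put $g=\Psi(\Psi^\top W\Psi+\lambda I)^{-1}\Psi^\top x$, so that $\Pi_w^\top x=Wg$. Since $\|\Psi\|\le1$, we have $\langle g,(W+\lambda I)g\rangle\le\langle g,x\rangle$. Cauchy–Schwarz then gives

$$\mathbb E\langle g,(W+\lambda I)g\rangle\le\mathbb E\langle x,(W+\lambda I)^{-1}x\rangle=\frac{|x|^2}{h+\lambda}.$$

Let $g_i$ be the block of $g$ on episode $i$, and fix all weights except $w_i$. The function $w_i\mapsto\langle x,g\rangle$ is convex, by convexity of matrix inversion, and its derivative is $-|g_i|^2$. Hence $|g_i|^2$ is nonincreasing in $w_i$, while $w_i^2/(w_i+\lambda)$ is increasing. Chebyshev's association inequality under the law $(w+\lambda)\nu(dw)/(1+\lambda)$ yields

$$\mathbb E\big[w_i^2|g_i|^2\big]\le\frac{\mathbb Ew_1^2}{1+\lambda}\,\mathbb E\big[(w_i+\lambda)|g_i|^2\big].$$

Summing over $i$ shows that $\mathbb E|\Pi_w^\top x|^2\le|x|^2/\gamma_s^2$.

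The whole-row population iterate at depth $T$ has the law of

$$\sum_{j=1}^T\gamma^{j-1}\Pi_1P\Pi_2\cdots P\Pi_jr,$$

where the $\Pi_j$ are independent copies of $\Pi_w$. Applying the preceding bound successively to the transposed product shows that each coordinate of the $j$th term has $L^2$ norm at most $\gamma^{j-1}\gamma_s^{-j}|r|$. The series converges in $L^2$. The comparison with $\gamma_c$ follows from $h+\lambda(1+h)\le(1+\lambda)(h+\lambda)$. ∎

### A.4 Proof of Theorem 3.4

Let $w_{\max}$ bound the weights, put $G_w=\Psi^\top W\Psi+\lambda I$, and assume $\eta\le1/(w_{\max}+\lambda)$. Scale the parameters so that $f_t=\Psi\theta_t$. With assigned row $y_t$, the update is

$$\theta_{t+1}=(I-\eta G_w)\theta_t+\eta\Psi^\top Wy_t.$$

*Part (a).* The own-row iteration matrix is $I-\eta A_w$, where $A_w=\Psi^\top W(I-\gamma P)\Psi+\lambda I$. Since $|Pf|_W\le|f|_W$, we have $A_w+A_w^\top\succeq2\lambda I$. Thus

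$$\|I-\eta A_w\|^2\le1-2\eta\lambda+\eta^2(2w_{\max}+\lambda)^2,$$

which is less than one for small $\eta$.

*Generating functions.* In the whole-row population recursion, each $y_t$ is independent of the recipient's weights. Unrolling the update gives

$$m_t=\sum_{j=1}^t\Gamma_j(r+\gamma Pm_{t-j}),\qquad\Gamma_j=\mathbb E\big[\eta\Psi(I-\eta G_w)^{j-1}\Psi^\top W\big].$$

The series $\Gamma(z)=\sum_{j\ge1}\Gamma_jz^j$ converges for $|z|<1/(1-\eta\lambda)$. Summing the geometric series shows that, for $z\ne0$,

$$\Gamma(z)=\bar\Pi(\ell(z)),\qquad\ell(z)=\lambda+\frac{1-z}{\eta z}.$$

The power series $m(z)=\sum_tm_tz^t$ satisfies

$$\big(I-\gamma\Gamma(z)P\big)m(z)=\frac{\Gamma(z)r}{1-z}.\tag{11}$$

*Part (b).* The threshold is continuous in the penalty, so choose $\lambda_1\in(0,\lambda)$ whose critical discount still exceeds $\gamma$. Let $0<|z|\le1$ and $\ell=\ell(z)$.

If $|\ell|\ge2w_{\max}$, then $\|\Pi_w(\ell)\|\le w_{\max}/(|\ell|-w_{\max})\le1$. Otherwise, the relation $|1+\eta(\ell-\lambda)|=1/|z|\ge1$ implies

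$$\operatorname{Re}\ell\ge\lambda-\tfrac\eta2(2w_{\max}+\lambda)^2\ge\lambda_1$$

for small $\eta$, and Lemma A.1 applies at $\lambda_1$. In both cases, and also at $z=0$, we have $\gamma\|\Gamma(z)\|<1$.

Equation 11 now shows that $(1-z)m(z)$ is analytic on a disk of radius greater than one. Its coefficients $m_t-m_{t-1}$ decay geometrically, so $m_t$ converges.

*Part (c).* Equation 10 holds for every $\ell>0$. Comparing coefficients in $\Gamma(z)$ shows that each $\Gamma_j$ maps $f^*$ and $Pf^*$ to multiples of $f^*$. Thus $m_t=x_tf^*$. At any $z\in(0,1)$ where $\sum_t|x_t|z^t<\infty$, Equation 11 reads

$$\big(1-\gamma K_N(\ell(z))\big)\sum_tx_tz^t=\frac{L_N(\ell(z))-\gamma K_N(\ell(z))}{1-z}.$$

The continuous function $\gamma K_N(\ell(z))$ tends to zero as $z\downarrow0$ and equals $\rho>1$ at $z=1$. It therefore equals one at some $z_0\in(0,1)$. If the series converged absolutely at $z_0$, the left side would be zero and the right side negative. Hence $\limsup_t|x_t|^{1/t}\ge1/z_0>1$. Since $V_t=\chi x_t$, the claim follows. ∎

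### A.5 Proof of Theorem 4.1

Choose $\varepsilon\le1/(2c^2)$ so small that

$$\gamma^2+3c\varepsilon<1,\qquad\frac{\varepsilon c^2}{1-\gamma^2-3c\varepsilon}\le\tau.\tag{12}$$

*Typical resamples.* Let leaf $k$ occur $n_k$ times in the data and $W_{bk}$ times in member $b$'s resample, so that $\sum_kW_{bk}=N$. Define

$$Z_a=\frac1N\sum_k\mathbf 1\{W_{ak}=0\},\quad Q_a=\frac1N\sum_kn_k\mathbf 1\{W_{ak}=0\},\quad Y_{ba}=\frac1N\sum_kW_{bk}\mathbf 1\{W_{ak}=0\}.$$

Given the data, the indicators have means $(1-n_k/N)^N=e^{-n_k}+O(1/N)$, uniformly in $k$. Their pairwise covariances are nonpositive because $1-u-v\le(1-u)(1-v)$ for $u,v\ge0$. The conditional variances of $Z_a$ and $Q_a$ are therefore at most $1/N$ and $N^{-2}\sum_kn_k^2$. The latter has expectation at most $2/N$. The Poisson limit now gives, in probability,

$$Z_a\to e^{1/e-1}=0.531\ldots,\qquad Q_a\to e^{1/e-2}=0.195\ldots.$$

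For $b\ne a$, given the data and member $a$'s resample, $NY_{ba}$ is binomial with parameters $N$ and $Q_a$. With probability tending to one, we thus have

$$0.5\le Z_a\le0.55,\qquad0.19\le Y_{ba}\le0.2\qquad\text{for all }a\ne b.$$

Condition on data and resamples satisfying these bounds. Put

$$H_a=\Big(\frac1N\sum_k\frac1{W_{ak}+\varepsilon}\Big)^{-1},\qquad\kappa_{ba}=\frac{H_a}N\sum_k\frac{W_{bk}}{W_{ak}+\varepsilon}.$$

Separating the terms with $W_{ak}=0$ gives

$$\varepsilon\le H_a\le2\varepsilon,\qquad\frac{Y_{ba}}{Z_a+\varepsilon}\le\kappa_{ba}\le\frac{Y_{ba}+\varepsilon}{Z_a}.$$

In particular, $1/3\le\kappa_{ba}\le1/2$ for $a\ne b$. Since $Y_{bb}=0$, we also have $0\le\kappa_{bb}\le2\varepsilon$.

*A scalar recursion.* Write $\delta_k=c-\theta_k$ for the leaf errors and $x=(cN)^{-1}\sum_k\delta_k$ for the hub error. The policy-value estimate is $1-x$. Given a donor with errors $\delta',x'$, member $b$ minimizes

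$$\sum_kW_{bk}\big[(x-\gamma\delta_k')^2+(\delta_k-\gamma x')^2\big]+\varepsilon\sum_k(\delta_k-c)^2.$$

With a multiplier $\mu$ for the constraint linking $x$ and $\delta$, the stationarity conditions are

$$W_{bk}(\delta_k-\gamma x')+\varepsilon(\delta_k-c)=\mu,\qquad x-\frac\gamma N\sum_kW_{bk}\delta_k'+c\mu=0.$$

Eliminating $\mu$ gives

$$\delta_k=\gamma x'+\frac{H_b}{W_{bk}+\varepsilon}(cx-\gamma x'),\tag{13}$$

$$(1+c^2H_b)x=\frac\gamma N\sum_kW_{bk}\delta_k'+\gamma c(H_b-\varepsilon)x'+\varepsilon c^2.$$

Suppose the donor is member $a$, and its own donor had hub error $x''$. Equation 13, applied to member $a$, yields

$$\frac1N\sum_kW_{bk}\delta_k'=\gamma x''+\kappa_{ba}(cx'-\gamma x'').$$

This identity also holds at the first update if we set $x'=1$ and $x''=c/\gamma$. Therefore

$$x=\alpha_{ba}x'+\beta_{ba}x''+\omega_b,\tag{14}$$

$$\alpha_{ba}=\frac{\gamma c(\kappa_{ba}+H_b-\varepsilon)}{1+c^2H_b},\qquad\beta_{ba}=\frac{\gamma^2(1-\kappa_{ba})}{1+c^2H_b},\qquad\omega_b=\frac{\varepsilon c^2}{1+c^2H_b}.$$

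The denominator lies in $[1,2]$, so

$$\alpha_{ba}\ge\frac{\gamma c}6>16\ \ (a\ne b),\qquad0\le\alpha_{bb}\le3c\varepsilon,\qquad\frac{\gamma^2}4\le\beta_{ba}\le\gamma^2,\qquad0\le\omega_b\le\varepsilon c^2.$$

In particular, all hub errors are positive.

*Part (a).* Under own-row assignment, Equation 14 has constant nonnegative coefficients with $\alpha_{bb}+\beta_{bb}<1$. It converges to $\omega_b/(1-\alpha_{bb}-\beta_{bb})$, which is at most $\tau$ by Equation 12.

*Part (b).* Start from any member and follow its row forward through successive recipients. Let $x_t$ be the hub error along this lineage. The row changes hands at each update independently with probability $1-1/M$.

If it changes hands at two consecutive updates, which has probability at least $1/4$, then $x_{t+2}\ge(\gamma c/6)^2x_t$. In every case, $x_{t+2}\ge(\gamma^2/4)x_t$. Apply the strong law to disjoint pairs of updates, starting separately at times $0$ and $1$. Almost surely,

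$$\liminf_{t\to\infty}\frac{\log x_t}t\ge\frac12\Big[\frac14\log\frac{\gamma^2c^2}{36}+\frac34\log\frac{\gamma^2}4\Big]=\frac14\log\frac{100}{48}>\frac{\log2}4.$$

The $M$ lineages include every member at every time, which proves (b).

*Part (c).* Let $X_t$ be the largest hub error at time $t$. Suppose that, for all large $t$, every hub error is at least $X_t/2$. Almost surely, there are infinitely many $t$ for which both $\sigma_{t-1}$ and $\sigma_t$ fix $1$ and send $2$ to $3$.

At any sufficiently large such $t$, member 2's earlier update gives $X_t\ge8X_{t-1}$, and its next error is at least $8X_t$. By Equation 14, member 1's next error is at most $X_t+X_{t-1}+1\le3X_t$. This contradicts the supposition at time $t+1$.

The largest error thus exceeds twice the smallest infinitely often. At those times the range exceeds the smallest error, and (c) follows from (b). ∎
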